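# A Square-Root Barrier for Generalized Dantzig Selectors in Scalar-on-Image Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized Dantzig selector of Liao, Sun, Hao and Zhang estimates a coefficient image by minimizing a sparsity and smoothness penalty under a bound on the largest residual correlation. We ask how much can be gained by using the best possible convex penalty instead, with the threshold and a convex tie-breaking rule fixed in advance. Suppose that the errors are Gaussian and that the image is constant on $k$ known regions of equal size, which cover $s$ of the $p$ pixels, and is zero elsewhere. In units of $\sigma^2/n$, least squares has prediction risk $k$. For orthonormal designs with $s/k\to\infty$ faster than $\log(p/k)$, we prove that the smallest worst-case risk over all convex penalties and thresholds is asymptotic to

$$\min\left\{\frac{\sqrt{8kp}}{\log(p/k)},\ \sqrt{8ks\log\big(p/\sqrt{ks}\big)}\right\}.$$

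For standard Gaussian designs with $\min(s,n)\gtrsim k\log^5p$, including those with $p>n$, it is $\sqrt{k\min(s,n)}$ up to logarithmic factors. We also prove a non-asymptotic lower bound for every convex penalty, under a sparse eigenvalue condition on the design and an incoherence condition on the model. In these settings the Dantzig constraint itself causes a polynomial loss, which no convex penalty can repair.

# 1 INTRODUCTION

Scalar-on-image regression relates responses $y_i$ to images $x_i$ on $\Omega=[0,1]^2$ through

$$y_i=\int_\Omega x_i\,\beta+\epsilon_i,\qquad i=1,\dots,n. \tag{1}$$

An interpretable coefficient function $\beta$ vanishes on part of the domain and has a simple form on the rest. To exploit both properties, Liao et al. (2025) expand $\beta$ in a basis with coefficient vector $\eta$ and minimize $\|A\eta\|_{\ell_1}$, where $A$ stacks function values and finite differences. The minimization is over the feasible set of the Dantzig selector (Candès and Tao, 2007). Their generalized Dantzig selector (GDS) extends the univariate method of James et al. (2009).

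Their bound on the squared prediction error is a design-dependent multiple of $\sigma^2S\log p/n$, plus approximation terms, where $S$ counts the nonzero entries of $A\eta$. Consider an image that is constant on $k$ regions covering $s$ pixels. Then $S\ge s$, although there are only $k$ unknown levels, so the bound shows no gain from smoothness. One might hope that a sharper analysis or a better matrix $A$ would replace $s$ by $k$.

We show that for orthonormal and Gaussian designs the possible improvement stops halfway on the logarithmic scale. We allow any convex penalty, including one built with knowledge of the regions. Theorem 1 gives a lower bound in probability under sparse eigenvalue and incoherence conditions. Theorem 2 identifies the optimal rate $\sqrt{k\min(s,n)}$, up to logarithms, for standard Gaussian designs. Theorem 3 gives the exact constant for orthonormal designs. The last two results require regions that are large compared with a power of the logarithm of the dimension, and their upper bounds use the known regions.

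For the $\ell_1$ penalty, the Dantzig selector and the Lasso satisfy parallel error bounds (Bickel et al., 2009), and for orthonormal designs they coincide. Alquier and Hebiri (2008) introduced the minimization of an arbitrary seminorm over the Dantzig feasible set and proved upper bounds for two families of seminorms. Theirs is the closest earlier class of estimators to ours. Our lower bound covers the whole class, with convex tie-breaking, and shows that the parallel with the Lasso fails for difference penalties.

Existing lower bounds have other causes. Bertin et al. (2011) show that too small a Dantzig threshold is harmful, and Bellec (2018) identifies noise and bias terms that limit a given penalized estimator. Zhang et al. (2017) treat separable penalties on ill-conditioned designs. Celentano and Montanari (2022) and Tan et al. (2026) prove barriers for broad classes of convex penalties in penalized least squares. On a known linear model, however, penalized least squares loses nothing, whereas our barrier already occurs on a model of dimension one.

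The starting point is that a convex program is determined by its active constraints. This fact also underlies scenario optimization (Calafiore and Campi, 2005), and David et al. (2016) showed that a sample mean cannot be recovered exactly from a small subsample. Our problem has a quantitative version of this conflict. With $a$ active constraints, a selector pays about $a$ for fitting noise and about $ks/a$ for estimating $k$ levels from only $a$ pixels. The difficulty is that the active set depends on the data. We handle this by enlarging it at random and applying a Gaussian slab inequality. For the exact constant we compute the information retained by the selector, in the spirit of the bounds of Barnes et al. (2020) for quantized data.

Section 2 defines the estimators, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Supplementary Material below.

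# 2 METHODOLOGY

## 2.1 Notations

We write $\|\cdot\|$ for the Euclidean norm and $\|v\|_n^2=\|v\|^2/n$ for $v\in\mathbb R^n$. The variable $Z$ is standard normal, with density $\varphi$ and upper tail $\bar\Phi$. The orthogonal projection onto a subspace $W$ is $P_W$.

For $X\in\mathbb R^{n\times p}$ with $p\ge3$ and nonzero columns, let $u_j=X_{\cdot j}/\|X_{\cdot j}\|$. For $I\subseteq\{1,\dots,p\}$, let $U_I$ be the matrix with columns $u_j$, $j\in I$, and put $G_I=U_I^\top U_I$. The projection onto the span of these columns is $P_I$, and $Q_I$ is the complementary projection.

## 2.2 Basis Representation

Given basis functions $b_1,\dots,b_p$, put $X_{ij}=\int_\Omega x_ib_j$. Write (1) as $y=\mu+\epsilon$. If $\beta=\sum_j\eta_jb_j$, then $\mu=X\eta$. An estimate $\hat\eta$ gives fitted values $\hat\mu=X\hat\eta$.

Our main example is the orthonormal pixel basis. Fix disjoint sets of pixels $\mathcal R_1,\dots,\mathcal R_k$, each of size $s/k$, and let

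$$\mathcal V=\operatorname{span}\{1_{\mathcal R_1},\dots,1_{\mathcal R_k}\}\subseteq\mathbb R^p.$$

The regions may have any shape. For instance, $k=1$ describes a single square of unknown height on a zero background.

## 2.3 Convex Dantzig Selectors

For thresholds $\lambda_j\ge0$, consider the constraints

$$|\langle u_j,y-X\eta\rangle|\le\sqrt n\,\lambda_j,\qquad j=1,\dots,p. \tag{2}$$

With a common threshold $\lambda_j=\lambda$, this is the constraint in equation (6) of Liao et al. (2025).

**Definition 1** (Convex Dantzig Selector)**.** Let $J_1,\dots,J_r:\mathbb R^p\to\mathbb R$ be convex, with $J_r$ strictly convex. Minimize $J_1$ subject to (2), then $J_2$ among the minimizers, and so on. If the minima are attained for every $y$, the unique result $\hat\eta(y)$ is a *convex Dantzig selector*. The penalties and thresholds may depend on the design, the noise level and the model, but not on $y$.

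Taking $J_1(\eta)=\|A\eta\|_{\ell_1}$ and $J_2(\eta)=\|\eta\|^2$ gives the GDS, for any sparsity weight and differencing orders. The second penalty matters only when the linear program has several solutions. Some rule for ties is necessary, since otherwise $J_1=0$ would admit every feasible estimator.

# 3 THEORETICAL ANALYSIS

## 3.1 Preliminaries

**Definition 2** (Optimal Risk)**.** With the infimum taken over all convex Dantzig selectors, let

$$\mathfrak R(X)=\inf_{\hat\eta}\ \sup_{\eta\in\mathcal V}\ \frac n{\sigma^2}\,\mathbb E\|X\hat\eta-X\eta\|_n^2.$$

Let $\mathfrak R_0(X)\ge\mathfrak R(X)$ be the same infimum over selectors with a common threshold.

The corresponding risk of least squares on $\mathcal V$ is $\dim(X\mathcal V)\le k$. We use the following assumptions, in which $m\le p$ is a positive integer and $K\ge1$.

**(A1)** The errors are independent $\mathcal N(0,\sigma^2)$ variables, independent of the design.

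**(A2)** All eigenvalues of $G_I$ lie in $[K^{-1},K]$ whenever $|I|\le m$.

**(A3)** The subspace $W\subseteq\mathbb R^n$ has dimension $k\ge1$, and $\max_j\|P_Wu_j\|\le k/m$.

Condition (A2) is a standard sparse eigenvalue condition and allows $p>n$. Condition (A3) says that no single constraint carries much information about $W$. For an orthonormal design and $W=X\mathcal V$, both hold with $K=1$ and $m=\lfloor\sqrt{ks}\rfloor$.

## 3.2 Non-asymptotic Lower Bound

**Theorem 1.** *Assume **(A1)**–**(A3)** with $m\ge8K\log^2p$. Let $R\ge k$ and $\mu_0\in\mathbb R^n$. Draw $\mu\sim\mathcal N(\mu_0,\sigma^2\rho^2P_W)$ independently of the errors, where $\rho^2\ge m^2/(kR\log^2p)$. Then every convex Dantzig selector satisfies*

$$\mathbb P\left(\|\hat\mu-\mu\|_n^2\le\frac{\sigma^2R}{n}\right)\le\left(\frac{C_*R\log p}{m}\right)^k+e^{-R}, \tag{3}$$

*where $C_*$ depends only on $K$.*

*Remark* (On interpretation). When $m/\log p$ is large compared with $k$, the squared error is at least of order $\sigma^2m/(n\log p)$ for most signals near any given $\mu_0$. The basis is arbitrary, and $\mu_0$ may include approximation error.

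*Remark* (On data-driven tuning). For the best of $M$ fixed selectors, a union bound multiplies the right side of (3) by $M$. This covers selection from a grid by validation, cross-validation, an information criterion or an oracle. In particular, if $M\le e^k$ and $R=m/(e^2C_*\log p)\ge2k$, then all $M$ errors exceed $\sigma^2R/n$ with probability at least $1-2e^{-k}$.

*Remark* (Comparison with the conditions of Liao et al. (2025)). Their restricted eigenvalue conditions concern $XA^+$, where $A^\top=\Phi[\,w\,\mathrm{Id},\,D^\top]$, the matrix $\Phi$ evaluates the basis and $D$ takes differences of orders $d_1,d_2$. For a coordinate vector $e_i$, the vector $h=(-D^\top e_i/w,\ e_i)$ satisfies $A^\top h=0$, and hence $XA^+h=0$. It has at most $(d_1+1)(d_2+1)+1$ nonzero entries, so those conditions fail for every design once $S$ reaches that number. We therefore place our conditions on $X$.

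## 3.3 Sharpness of the Bound

**Theorem 2.** *Assume **(A1)**. Let the rows of $X$ be independent $\mathcal N(0,\Sigma)$ vectors, with $\lambda_{\min}(\Sigma)\ge K_0^{-1}$ and $\max_i\sum_j|\Sigma_{ij}|\le K_0$. Put $s_n=\min(s,n)$. There are $c,C,C_0>0$, depending only on $K_0$, such that if $s_n\ge C_0k\log^5p$, then with probability at least $1-C/p$ over the design,*

$$\mathfrak R(X)\ge\frac{c\sqrt{ks_n}}{\log^{3/2}p}. \tag{4}$$

*If in addition $\Sigma=I_p$, then with the same probability,*

$$\mathfrak R_0(X)\le C\sqrt{ks_n\log p}. \tag{5}$$

For orthonormal designs, the prediction error equals the $L_2(\Omega)$ error of the coefficient surface, and the optimal risk can be determined exactly.

**Theorem 3.** *Assume **(A1)** and $X^\top X=nI_p$. Along any sequence with $s/k\to\infty$ and $(s/k)/\log(p/k)\to\infty$,*

$$\mathfrak R_0(X)=(1+o(1))\min\left\{\frac{\sqrt{8kp}}{\log(p/k)},\ \sqrt{8ks\log\big(p/\sqrt{ks}\big)}\right\}. \tag{6}$$

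*This value is attained asymptotically by a linear program, with minimum-norm tie-breaking.*

*Remark* (On the two regimes). When the first term in (6) is smaller, an asymptotically optimal penalty is the $\ell_1$ distance to $\mathcal V$. It estimates each level from the pixels with extreme noise, through the insensitive loss of Vapnik (1995). When the second term is smaller, an asymptotically optimal penalty forces a few fixed pixels in each region onto the boundary of the feasible set. These pixels are estimated badly, but they reveal their observations, whose average is passed to the rest of the region.

*Remark* (Comparison with the Lasso formulation). Take an orthonormal design and an image that is constant on one quadrant and zero elsewhere. By Theorem 3, every convex Dantzig selector with a common threshold has worst-case risk at least $(1-o(1))\sqrt{8p}/\log p$. Least squares with the first-order difference penalty has risk $O(p^{1/4})$ up to logarithms, with deterministic tuning and without knowing the quadrant (Zhang, 2026, Corollary 4.6; see Chatterjee and Goswami, 2021, for the constrained version). The two formulations thus differ polynomially on the very designs where they agree for the $\ell_1$ penalty.

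# 4 DISCUSSION

We have determined how far a change of convex penalty can improve the generalized Dantzig selector on a piecewise constant model with known regions. The answer is exact to first order for orthonormal designs and sharp up to logarithms for standard Gaussian designs. The lower bounds remain valid when the regions are unknown. We do not claim that the original difference penalty attains them.

The results do not cover predictor images so smooth that (A2) fails, tuning over a continuum of thresholds, or a refitting step that reuses the responses. Condition (A3) suggests a remedy, which is to include constraints that aggregate residuals over regions. Dual-norm constraints (Chatterjee et al., 2014) and multiscale constraints (del Álamo et al., 2021) are existing ways of changing the feasible set.

# SUPPLEMENTARY MATERIAL

# S1 PROOFS

Lemmas 1–4 lead to Theorem 1, and Lemmas 1, 5 and 6 lead to Theorem 3. We rescale so that $\sigma=1$ and put

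$$t_j=\sqrt n\,\lambda_j,\qquad r_j=\langle u_j,y-\hat\mu(y)\rangle,\qquad \zeta_j=t_j-|r_j|,\qquad\delta=(\log p)^{-1/2}.$$

The active set is $\mathcal A(y)=\{j:\zeta_j=0\}$, and the nearly active set is $T(y)=\{j:\zeta_j<2\delta\}$. The constants $c,C$ may change from line to line and depend only on $K$ or $K_0$.

The map $\hat\eta$ is Borel because its graph is Borel. Indeed, the feasible pairs $(y,\eta)$ that can be improved form a projection of a $\sigma$-compact set.

We use three classical facts.

* **(G1)** (Maurey, 1991.) For a standard Gaussian vector $\epsilon$ and a closed set $B$ of positive probability, $\mathbb E\exp\{\operatorname{dist}(\epsilon,B)^2/4\}\le1/\mathbb P(\epsilon\in B)$.
* **(G2)** (Šidák, 1967.) For a centered Gaussian vector $(d_j)$, $\mathbb P(|d_j|\le a_j\text{ for all }j)\ge\prod_j\mathbb P(|d_j|\le a_j)$.
* **(G3)** (Davidson and Szarek, 2001.) For $a\ge b$, all singular values of an $a\times b$ standard Gaussian matrix are within $\sqrt b+x$ of $\sqrt a$ with probability at least $1-2e^{-x^2/2}$.

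## S1.1 Lemma 1

**Lemma 1.** *Suppose that $\mathcal A(y)\subseteq I$ and $P_Iy'=P_Iy$. Then $\hat\eta(y')=\hat\eta(y)$ if either (a) $\hat\eta(y)$ is feasible for $y'$, or (b) $\mathcal A(y')\subseteq I$.*

*Proof of Lemma 1.* Order the vectors $J=(J_1,\dots,J_r)$ lexicographically. We claim that $\hat\eta=\hat\eta(y)$ is the unique minimizer of $J$ when only the constraints in $I$ are imposed.

Suppose that $\eta\ne\hat\eta$ satisfies these constraints and $J(\eta)\le J(\hat\eta)$. For $0<a<1$, the vector $J((1-a)\hat\eta+a\eta)$ is coordinatewise at most $(1-a)J(\hat\eta)+aJ(\eta)$, with strict inequality in the last coordinate. It is therefore lexicographically smaller than $J(\hat\eta)$. For small $a$, the point $(1-a)\hat\eta+a\eta$ satisfies all constraints, since those outside $I$ are strict at $\hat\eta$. This is a contradiction.

The relaxed problem is the same for $y$ and $y'$, and both assertions follow. □

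## S1.2 Lemma 2

**Lemma 2.** *Assume **(A1)** and **(A2)**, with $R\ge1$ and $m\ge\max(8K\log^2p,\ 16KR\log p)$. There is $C_1\ge16K^2$, depending only on $K$, such that for every fixed $\mu$,*

$$\mathbb P\big(\|\hat\mu-\mu\|^2\le R,\ |T(y)|>C_1R\log p\big)\le e^{-R}.$$

*Proof of Lemma 2.* By (A2), $\sum_{j\in I}\langle u_j,g\rangle^2\le K\|g\|^2$ whenever $|I|\le m$. Hence

$$\#\{j:|\langle u_j,g\rangle|>\delta\}\le K\|g\|^2/\delta^2\quad\text{if }K\|g\|^2/\delta^2<m. \tag{S1}$$

Put $L=KR/\delta^2$, so that $1\le L\le m/16$, and let $N(a)=\#\{j:|\langle u_j,\epsilon\rangle|>t_j+a\delta\}$. If $\|\hat\mu-\mu\|^2\le R$, then feasibility and (S1) give

$$N(1)\le L,\qquad |T(y)|\le N(-3)+L. \tag{S2}$$

We may thus assume $\mathbb P(N(1)\le L)\ge e^{-R}$, since otherwise the lemma is immediate.

Let $D$ be the distance from $\epsilon$ to the closed set $\{N(1)\le L\}$. By (G1), $\mathbb ED^2\le4R$ and

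$$\mathbb P(KD^2/\delta^2\ge m)\le\exp\{R-m\delta^2/(4K)\}\le1/p.$$

Outside this event, (S1) gives $N(2)\le L+KD^2/\delta^2$. Therefore $\mathbb EN(2)\le5L+1$.

Next, for every $t\ge0$,

$$\mathbb P(|Z|>t-4\delta)\le e^{51}\,\mathbb P(|Z|>t+2\delta)+1/p.$$

If $t-4\delta\ge\sqrt{2\log p}$, the left side is at most $1/p$. Otherwise, since the hazard rate of $|Z|$ at $x\ge0$ is at most $x+1$, the ratio of the two probabilities is at most $\exp\{6\delta(\sqrt{2\log p}+7)\}\le e^{51}$.

Summing over $j$ and using Markov's inequality, we obtain $\mathbb P(N(-4)\le C'L)\ge1/2$ for an absolute constant $C'$. By (G1), the squared distance from $\epsilon$ to $\{N(-4)\le C'L\}$ exceeds $8R$ with probability at most $2e^{-2R}\le e^{-R}$. When it does not, (S1) gives $N(-3)\le(C'+8)L$. The lemma follows from (S2). □

## S1.3 Lemma 3

We now enlarge the active set at random. Define

$$\psi(x)=\begin{cases}0,&x\le0,\\ x^2e^{2(1-x)},&0<x<1,\\ 1,&x\ge1,\end{cases}\qquad \chi_j(r)=\psi\Big(\frac{t_j-r}{\delta}\Big)\,\psi\Big(\frac{t_j+r}{\delta}\Big),$$

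and

$$\omega_I(y)=\prod_{j\in I}\{1-\chi_j(r_j)\}\prod_{j\notin I}\chi_j(r_j).$$

These weights form the law of a random set that omits each $j$ independently with probability $\chi_j(r_j)$. If $\omega_I(y)>0$, then $\mathcal A(y)\subseteq I\subseteq T(y)$. For such $I$ and $v\in W$, put $d_j=\langle u_j,Q_Iv\rangle$ and

$$H_I(y)=\int_W\exp\Big\{-\frac{\|v\|^2}{2\rho^2}-\frac{\|P_Iv\|^2}{2}\Big\}\prod_{j\notin I}\frac{\sqrt{\chi_j(r_j+d_j)\chi_j(r_j-d_j)}}{\chi_j(r_j)}\,dv.$$

Let $H(y)=\sum_I\omega_I(y)H_I(y)$, where the sum is over sets of positive weight.

**Lemma 3.** *Under the prior of Theorem 1,*

$$\mathbb E\big[H(y)\,\mathbf 1\{\|\hat\mu-\mu\|^2\le R\}\big]\le(2\pi eR/k)^{k/2}.$$

*Proof of Lemma 3.* Let $f_I(\mu,y)$ be $\omega_I(y)$ times the joint density of $(\mu,y)$ on $(\mu_0+W)\times\mathbb R^n$. Suppose $\omega_I(y)>0$. Then

$$\omega_I(y\pm Q_Iv)\ge\prod_{j\in I}\{1-\chi_j(r_j)\}\prod_{j\notin I}\chi_j(r_j\pm d_j).$$

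Indeed, if the right side is positive, then $\hat\eta(y)$ is feasible for $y\pm Q_Iv$, and Lemma 1(a) gives equality.

The translation $(\mu,y)\mapsto(\mu\pm v,\ y\pm Q_Iv)$ changes the noise by $\mp P_Iv$. In the geometric mean of the two translated Gaussian densities, the linear terms cancel. Applying the arithmetic–geometric mean inequality to $v$ and $-v$ therefore gives

$$f_I(\mu,y)H_I(y)\le\int_Wf_I(\mu+v,\ y+Q_Iv)\,dv.$$

Integrate over the set where $\omega_I(y)>0$ and $\|\hat\mu(y)-\mu\|^2\le R$. For fixed $v$, substitute $\mu'=\mu+v$ and $y'=y+Q_Iv$. Wherever the integrand is positive, both $\omega_I(y)$ and $\omega_I(y')$ are positive, so $\hat\mu(y)=\hat\mu(y')$ by Lemma 1(b). After summing over $I$, the expectation in the lemma is at most

$$\sum_I\iint f_I(\mu',y')\int_W\mathbf 1\{\|\hat\mu(y')-\mu'+v\|^2\le R\}\,dv\,d\mu'\,dy'.$$

The inner integral is at most the volume of a $k$-dimensional ball of radius $\sqrt R$, which is at most $(2\pi eR/k)^{k/2}$. Since $\sum_I\iint f_I=1$, the proof is complete. □

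## S1.4 Lemma 4

**Lemma 4.** *Assume **(A2)** and **(A3)**. Let $m_0$ be an integer with $16K^2k\log p\le m_0\le m$, and suppose $\rho^2\ge\nu^2:=m^2/(km_0\log p)$. If $|T(y)|\le m_0$, then*

$$H(y)\ge(2\pi\nu^2)^{k/2}e^{-Ck}.$$

*Proof of Lemma 4.* Fix $y$ and write $T=T(y)$. In this proof, expectations refer to $v\sim\mathcal N(0,\nu^2P_W)$. For $I\subseteq T$, let $\tau_j^2(I)=\mathbb E\langle u_j,Q_Iv\rangle^2$.

*Step 1: variances.* By (A3), $\sum_{j\in I'}\mathbb E\langle u_j,v\rangle^2\le k\delta^2$ whenever $|I'|\le m_0$. Write $P_Iv=U_Ia$, where $a=G_I^{-1}U_I^\top v$. By (A2),

$$\mathbb E\|a\|^2\le K^2k\delta^2,\qquad\mathbb E\|P_Iv\|^2\le Kk\delta^2. \tag{S3}$$

Using $Q_Iv=v-P_Iv$ and (A2) again, we get

$$\sum_{j\in I'}\tau_j^2(I)\le4K^2k\delta^2\quad\text{whenever }|I'|\le m_0. \tag{S4}$$

For $j\in I$, the vector $Q_{I\setminus\{j\}}u_j$ lies in the range of $P_I$ and is orthogonal to the other columns of $U_I$. Thus $\langle u_j,Q_{I\setminus\{j\}}v\rangle=a_j\|Q_{I\setminus\{j\}}u_j\|^2$, which is at most $|a_j|$ in absolute value. Using (S3) for $j\in I$ and (S4) for $j\in T\setminus I$ gives

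$$\sum_{j\in T}\tau_j^2(I\setminus\{j\})\le5K^2k\delta^2.$$

*Step 2: a typical set.* Under the weights $\omega_I$, the event $j\notin I$ is independent of $I\setminus\{j\}$. Also, $\chi_j(r_j)\le e^2\zeta_j^2/\delta^2$. Hence

$$\sum_I\omega_I\sum_{j\in T\setminus I}\frac{\tau_j^2(I)}{\zeta_j^2}=\sum_{j\in T:\,\zeta_j>0}\frac{\chi_j(r_j)}{\zeta_j^2}\sum_I\omega_I\,\tau_j^2(I\setminus\{j\})\le5e^2K^2k.$$

By Markov's inequality, sets of total weight at least $1/2$ satisfy

$$\sum_{j\in T\setminus I}\tau_j^2(I)/\zeta_j^2\le10e^2K^2k. \tag{S5}$$

It suffices to bound $H_I(y)$ from below for each such set.

*Step 3: the integrand.* The function $\log\psi(x)-2\log x$ is convex on $(0,\infty)$, since its derivative is $-2/\max(x,1)$. Thus $\sqrt{\psi(x+b)\psi(x-b)}\ge\psi(x)(1-b^2/x^2)$ for $|b|<x$. If $|d_j|\le\zeta_j/2$, the $j$th factor in $H_I$ is consequently at least

$$(1-d_j^2/\zeta_j^2)^2\ge\exp(-3d_j^2/\zeta_j^2).$$

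If $j\notin T$ and $|d_j|\le\delta$, that factor equals one. Define

$$q(v)=\frac{\|P_Iv\|^2}2+3\sum_{j\in T\setminus I}\frac{d_j^2}{\zeta_j^2},\qquad B=\{|d_j|\le\zeta_j/2\text{ for }j\in T\setminus I;\ \ |d_j|\le\delta\text{ for }j\notin T\}.$$

Let $\mathbb P'$ be the law of $v$ reweighted by $e^{-q}$. Since $\rho\ge\nu$,

$$H_I(y)\ge(2\pi\nu^2)^{k/2}\,\mathbb E[e^{-q}]\,\mathbb P'(B).$$

Jensen's inequality, (S3) and (S5) give $\mathbb Ee^{-q}\ge e^{-Ck}$.

*Step 4: the slabs.* The law $\mathbb P'$ is centered Gaussian with covariance at most $\nu^2P_W$. We apply (G2), together with the elementary bound $\mathbb P(|Z|\le x)\ge e^{-C/x^2}$ for $x>0$.

By (S5), the factors with $j\in T\setminus I$ have product at least $e^{-Ck}$. By (S4), so do the factors for the $m_0$ indices outside $T$ with the largest $\tau_j(I)$, or for all indices outside $T$ if there are fewer. Every remaining index satisfies

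$$\tau_j^2(I)\le\frac{4K^2k\delta^2}{m_0}\le\frac{\delta^2}{4\log p},$$

so its factor is at least $1-p^{-2}$. These factors have product at least $1/2$. Hence $\mathbb P'(B)\ge e^{-Ck}$, which completes the proof. □

## S1.5 Proof of Theorem 1

*Proof of Theorem 1.* Let $m_0=\lceil C_1R\log p\rceil\le2C_1R\log p$. If $m_0>m$, then (3) is trivial for $C_*\ge2C_1$. Otherwise the hypotheses of Lemmas 2 and 4 hold, because $R\ge k$ and $C_1\ge16K^2$. Lemmas 3 and 4 give

$$\mathbb P\big(\|\hat\mu-\mu\|^2\le R,\ |T(y)|\le m_0\big)\le\Big(\frac{CR}{k\nu^2}\Big)^{k/2}=\Big(\frac{CRm_0\log p}{m^2}\Big)^{k/2}\le\Big(\frac{C_*R\log p}{m}\Big)^k.$$

Adding the bound of Lemma 2 proves (3). □

## S1.6 Proof of Theorem 2

*Proof of Theorem 2.* The constant $C_0$ is chosen last and large. The eigenvalues of $\Sigma$ lie in $[K_0^{-1},K_0]$. By (G3), for a fixed $d$-dimensional subspace of $\mathbb R^p$ and $\sqrt d+x\le\sqrt n$, with probability at least $1-2e^{-x^2/2}$,

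$$\left|\frac{\langle Xv,Xv'\rangle}{n}-v^\top\Sigma v'\right|\le3\,\frac{\sqrt d+x}{\sqrt n}\,\|\Sigma^{1/2}v\|\,\|\Sigma^{1/2}v'\| \tag{S6}$$

for all $v,v'$ in that subspace.

*Lower bound.* Put $m=\lfloor c_1\sqrt{ks_n/\log p}\rfloor$ with $0<c_1\le1$. Then $m\le s_n/(\sqrt{C_0}\log^3p)$. Applying (S6) to all coordinate subspaces of dimension $m$, with $x^2=2(m+1)\log p$, gives (A2) with $K=3K_0^2$.

Next apply (S6) to the $p$ subspaces $\mathcal V+\operatorname{span}(e_j)$, with $x^2=4\log p$. For $v\in\mathcal V$ we have $|v^\top\Sigma e_j|\le K_0\|v\|_{\ell_\infty}\le K_0\sqrt{k/s}\,\|v\|$. Thus $W=X\mathcal V$ has dimension $k$, and

$$\max_j\|P_Wu_j\|\le C\big(\sqrt{k/s}+\sqrt{k\log p/n}\big)\le k/m$$

if $c_1$ is small enough. These events fail with probability at most $4/p$.

For large $C_0$ we have $m\ge8K\log^2p$ and $R:=m/(4C_*\log p)\ge k$. With $\mu_0=0$, the right side of (3) is at most $1/4+1/e<2/3$. The Bayes risk of every selector is therefore at least $R/3$, which proves (4).

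*Upper bound: the design.* Let $\Sigma=I_p$ and $q=k\lceil\sqrt{s_n/(k\log p)}\rceil$, so that

$$\sqrt{C_0}\,k\log^2p\le q\le\frac{2s_n}{\sqrt{C_0}\log^3p}.$$

Fix a set $E$ containing $q/k$ pixels from each region. The statements below hold outside an event of probability $C/p$.

By (S6), the eigenvalues of $G_E$ lie in $[1/3,3]$, and $|\langle u_i,u_j\rangle|\le C\sqrt{\log p/n}$ for all $i\ne j$. Hence $\|G_E^{-1}U_E^\top u_j\|^2\le1/(16\log p)$ for $j\notin E$. For uniform random signs $a\in\{-1,1\}^E$, put $g=U_EG_E^{-1}a$. Hoeffding's inequality gives $\mathbb P(|\langle u_j,g\rangle|>1/2)\le2p^{-2}$ for each $j\notin E$. We can therefore fix $a$ so that

$$\langle u_j,g\rangle=a_j\ \ (j\in E),\qquad|\langle u_j,g\rangle|\le1/2\ \ (j\notin E),\qquad\|g\|^2\le3q. \tag{S7}$$

We also claim that

$$\|P_Ew\|^2\ge c\,(q/s_n)\|w\|^2\quad\text{for all }w\in W. \tag{S8}$$

Let $B$ have the normalized indicators of the regions as its columns, and let $B_E$ consist of its rows in $E$. Then $XB=X_EB_E+\sqrt{1-q/s}\,\Gamma$, where $\Gamma$ is a standard Gaussian matrix independent of $X_E$. For all unit vectors $\alpha\in\mathbb R^k$, (S6) and (G3) give

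$$\|XB\alpha\|^2\le3n/2,\qquad\|X_EB_E\alpha\|^2\ge nq/(2s),\qquad\|P_E\Gamma\alpha\|\le2\sqrt q.$$

If $s\le n/64$, the triangle inequality proves (S8). If $s>n/64$, project onto the $(q-k)$-dimensional part of the range of $X_E$ orthogonal to the range of $X_EB_E$. Applying (G3) to the projection of $\Gamma$ gives $\|P_EXB\alpha\|^2\ge q/8$, which again proves (S8).

*Upper bound: the selector.* Define the linear map $Lz=\arg\min_{w\in W}\|P_E(z-w)\|$. It satisfies $L=LP_E$. For $\mu\in W$, (S8) gives $\mathbb E\|Ly-\mu\|^2\le Cks_n/q$. Take $t_j=t=\sqrt{24\log p}$ and

$$J_1(\eta)=\sum_{j\in E}a_j\langle u_j,X\eta\rangle,\qquad J_2(\eta)=\|X\eta-L(X\eta+tg)\|^2,\qquad J_3(\eta)=\|\eta\|^2.$$

Let $F(y)$ be the set of feasible fitted values $\mu'$ with $\langle u_j,y-\mu'\rangle=ta_j$ for all $j\in E$. Let $\Pi$ be the projection onto the range of $X$. By (S7), $F(y)$ contains $\mu+\Pi\epsilon-tg$. Being nonempty, $F(y)$ is exactly the set of fitted values that minimize $J_1$.

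On $F(y)$ we have $P_Ey=P_E\mu'+tg$, so $J_2$ equals $\|\mu'-Ly\|^2$. Thus $\hat\mu$ is the projection of $Ly$ onto the polyhedron $F(y)$. Since projection is a contraction,

$$\|\hat\mu-\mu\|\le\|Ly-\mu\|+\operatorname{dist}(\mu,F(y)).$$

With probability at least $1-p^{-2}$, we have $\max_j|\langle u_j,Q_E\epsilon\rangle|\le t/2$, and then $\mu+P_E\epsilon-tg\in F(y)$. On the complementary event we use the point $\mu+\Pi\epsilon-tg$, the Cauchy–Schwarz inequality and $\mathbb E\|\Pi\epsilon\|^4\le3p^2$. This gives

$$\mathbb E\operatorname{dist}(\mu,F(y))^2\le6qt^2+2q+2\sqrt3.$$

The risk is at most $C(ks_n/q+q\log p)$, which proves (5). □

## S1.7 Lemma 5

From now on, the assumptions of Theorem 3 are in force. With $\theta=\sqrt n\,\eta$ and $z=X^\top y/\sqrt n$, the model is $z=\theta+\varepsilon$, where $\varepsilon\sim\mathcal N(0,I_p)$. The constraints read $|z_j-\hat\theta_j|\le t$, and the loss is $\|h\|^2$ with $h=\hat\theta-\theta$. Put $\bar p=p/k$, $\bar s=s/k$ and

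$$\varrho_*=\min\left\{\frac{\sqrt{8\bar p}}{\log\bar p},\ \sqrt{8\bar s\log(\bar p/\sqrt{\bar s})}\right\}.$$

The right side of (6) is $(1+o(1))k\varrho_*$, and $\varrho_*=o(\bar s)$. Define $\iota_0=2t\varphi(t)$ and $r_0=\mathbb E(|Z|-t)_+^2$. As $t\to\infty$, the standard Gaussian tail expansions give

$$\mathbb E[Z^2\mathbf 1\{|Z|\ge t\}]\sim\iota_0\sim2t^2\bar\Phi(t),\qquad r_0\sim2\iota_0/t^4. \tag{S9}$$

**Lemma 5.** *Suppose that a sequence of selectors has worst-case risk $k\varrho$ on $\mathcal V$, with $\varrho\le\varrho_*$. Then $\bar pr_0\le\varrho$ and $t\to\infty$, and there are numbers $q'\ge0$ such that*

$$(1+o(1))\varrho\ge\frac{2\bar p\,\iota_0}{t^4}+t^2q'+\frac1{\iota_0+q'/\bar s}. \tag{S10}$$

*Proof of Lemma 5.* Feasibility gives $|h_j|\ge(|\varepsilon_j|-t)_+$. Hence $\bar pr_0\le\varrho=o(\bar p)$, and $t\to\infty$. Place a prior on $\mathcal V$ by setting $\theta=\bar s^{-1/2}\sum_l\alpha_l1_{\mathcal R_l}$, with independent $\alpha_l\sim\mathcal N(0,\rho^2)$ and $\rho^2=\bar s\varrho$.

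*Step 1: one coordinate.* Fix $\theta$ and $z_{-j}$, the data without coordinate $j$. Apply Lemma 1 with $I=\{1,\dots,p\}\setminus\{j\}$. The set of $z_j$ for which constraint $j$ is inactive is either empty or an open interval of length $2t$. In the second case $\hat\theta$ is constant on the interval, and $\hat\theta_j$ is its center.

Let $c_j$ be this center minus $\theta_j$, with $c_j=\infty$ in the empty case. Then $c_j$ is independent of $\varepsilon_j$. If $|\varepsilon_j-c_j|<t$, we have $h_j=c_j$. Otherwise $|\varepsilon_j-h_j|=t$.

With $t_1=t-\sqrt t$ and $t>1$, it follows that

$$h_j^2\ge(|\varepsilon_j|-t)_+^2+\min(|c_j|,t_1)^2\,\mathbf 1\{|\varepsilon_j|<\sqrt t\}.$$

Let $g_j=c_j$ if $|c_j|\le t_1$, and $g_j=0$ otherwise. Put $a=k^{-1}\mathbb E\|g\|^2$ and $q=k^{-1}\sum_j\mathbb P(|c_j|>t_1)$. Taking expectations yields

$$\varrho\ge\bar pr_0+(1-o(1))(a+t^2q). \tag{S11}$$

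*Step 2: orthogonal scores.* Let $\xi_j=\varepsilon_j$ if constraint $j$ is active. Otherwise let $\xi_j$ be the mean of $Z$ conditioned on the interval $(c_j-t,c_j+t)$. By Step 1, $\xi_j$ is a function of $(\varepsilon_j,h_j)$.

Any function $F$ of $(\theta,z_{-j},\hat\theta)$ is constant on the inactive interval. For square-integrable $F$, therefore,

$$\mathbb E[F\xi_j]=\mathbb E[F\varepsilon_j]. \tag{S12}$$

In particular, $\mathbb E[\xi_j\mid\theta,z_{-j}]=0$. For $i\ne j$, taking $F=\xi_i$ gives $\mathbb E[\xi_i\xi_j]=\mathbb E[\xi_i\varepsilon_j]=0$, where the last equality holds because $\varepsilon_j$ is a function of $(\theta,z_{-i})$.

Let $\iota(c)$ be the conditional second moment of $\xi_j$ given $c_j=c$. By Jensen's inequality, $\iota(c)\le1$. For finite $c$, the identity $\mathbb EZ=0$ and the Cauchy–Schwarz inequality give

$$\iota(c)\le\frac{\mathbb E[Z^2\mathbf 1\{|Z-c|\ge t\}]}{\mathbb P(|Z-c|<t)}.$$

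If $|c|\le t^{-2}$, this is at most $(1+o(1))\iota_0$. If $t^{-2}<|c|\le t_1$, it is $O(\sqrt t\,e^{-t/2})$, and hence at most $c^2/t^3$ for large $t$. With $q'=q+a/t^3$, we conclude that

$$\bar\iota:=\frac1s\sum_l\sum_{j\in\mathcal R_l}\mathbb E\xi_j^2\le(1+o(1))\iota_0+q'/\bar s. \tag{S13}$$

*Step 3: errors in the levels.* Put $\Delta_l=\bar s^{-1/2}\sum_{j\in\mathcal R_l}h_j$, so that $\sum_l\mathbb E\Delta_l^2\le k\varrho$. Let $\gamma=\mathbb P(|Z|\ge\sqrt t)+q/\bar s$, which tends to zero by (S11). Let $\bar\Delta_l$ be $\Delta_l$ clipped to $[-\gamma^{-1/8}\sqrt\varrho,\ \gamma^{-1/8}\sqrt\varrho]$.

We have $h_j=g_j$ whenever $|c_j|\le t_1$ and $|\varepsilon_j|<\sqrt t$. Thus the numbers $n_l=\#\{j\in\mathcal R_l:h_j\ne g_j\}$ satisfy $k^{-1}\sum_l\mathbb En_l\le\gamma\bar s$. If $n_l\le\sqrt\gamma\,\bar s$, the Cauchy–Schwarz inequality gives

$$|\Delta_l|\le\|g_{\mathcal R_l}\|+\gamma^{1/4}\|(h-g)_{\mathcal R_l}\|.$$

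The complementary events have average probability at most $\sqrt\gamma$. Therefore

$$\frac1k\sum_l\mathbb E\bar\Delta_l^2\le\gamma^{1/4}\varrho+\big\{\sqrt a+\gamma^{1/4}(\sqrt\varrho+\sqrt a)\big\}^2=a+o(\varrho). \tag{S14}$$

*Step 4: an information inequality.* We follow the proof of the van Trees inequality (Gill and Levit, 1995). For fixed $z$, we have $\partial\Delta_l/\partial\alpha_l=-1$. Integrating by parts in $\alpha_l$ against the joint Gaussian density of $(\alpha,z)$, and then using (S12), gives

$$\mathbb P\big(|\Delta_l|<\gamma^{-1/8}\sqrt\varrho\big)=\mathbb E\Big[\bar\Delta_l\Big(\bar s^{-1/2}\sum_{j\in\mathcal R_l}\xi_j-\frac{\alpha_l}{\rho^2}\Big)\Big].$$

The average of the left side over $l$ is at least $1-\gamma^{1/4}$. By the Cauchy–Schwarz inequality, the orthogonality in Step 2 and (S14),

$$1-o(1)\le(a+o(\varrho))(\bar\iota+\rho^{-2}).$$

Since $a=O(\varrho)$ and $\varrho/\rho^2\to0$, (S13) implies

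$$a+o(\varrho)\ge\frac{1-o(1)}{\iota_0+q'/\bar s}.$$

Substituting this in (S11), and using (S9) and $t^2q'=t^2q+o(\varrho)$, proves (S10). □

## S1.8 Lemma 6

**Lemma 6.** *Suppose $\bar s\ge\bar p/\log^3\bar p$, and define $t>0$ by $\bar\Phi(t)=(8\bar p)^{-1/2}$. Let $M$ be the largest absolute value of a minimizer of $c\mapsto\sum_{j=1}^{\bar s}(|\varepsilon_j-c|-t)_+$. Then*

$$\bar s\,\mathbb EM^2\le(1+o(1))\sqrt{2\bar p}/t^2.$$

*Proof of Lemma 6.* Put $\Lambda=\bar s\,\bar\Phi(t)$, which is eventually at least $\bar p^{1/3}$. For $x>0$, the right derivative of the objective at $x$ is $N_--N_+$, where

$$N_-=\#\{j:\varepsilon_j\le x-t\},\qquad N_+=\#\{j:\varepsilon_j>x+t\}.$$

By convexity and symmetry, $\mathbb P(M>x)\le2\,\mathbb P(N_+\ge N_-)$.

Take $x=v/(t\sqrt{2\Lambda})$. For fixed $v>0$, the sum $N_--N_+$ has bounded independent terms, mean $(1+o(1))v\sqrt{2\Lambda}$ and variance $(1+o(1))2\Lambda$. The central limit theorem gives $\limsup\mathbb P(M>x)\le2\bar\Phi(v)$.

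For a uniform bound, write $p_\pm=\bar\Phi(t\pm x)$. We have $p_-\ge\bar\Phi(t)$ and $p_+\le e^{-tx}\bar\Phi(t)$. For $v\le\sqrt{2\Lambda}$, the Chernoff bound gives

$$\mathbb P(N_+\ge N_-)\le\{1-(\sqrt{p_-}-\sqrt{p_+})^2\}^{\bar s}\le\exp\{-\Lambda(1-e^{-tx/2})^2\}\le e^{-v^2/18}.$$

By dominated convergence, $2\Lambda t^2\,\mathbb E[M^2\mathbf 1\{M\le1/t\}]\le1+o(1)$.

Finally, $\mathbb P(M>1/t)\le2e^{-\Lambda/9}$, and $M\le t+\max_j|\varepsilon_j|$ gives $\mathbb EM^4=O(\log^2\bar p)$. By the Cauchy–Schwarz inequality, $\Lambda t^2\,\mathbb E[M^2\mathbf 1\{M>1/t\}]\to0$. The lemma follows because $\bar s/(2\Lambda)=\sqrt{2\bar p}$. □

## S1.9 Proof of Theorem 3

*Proof of Theorem 3.* *Lower bound.* By passing to subsequences, it suffices to consider selectors as in Lemma 5 that fall in one of the two cases below. From $\bar pr_0\le\varrho\le\sqrt{8\bar s\log\bar p}$, together with (S9) and $\log(\bar p/\sqrt{\bar s})\ge\frac12\log\bar p$, we obtain $t^2\ge(2-o(1))\log(\bar p/\sqrt{\bar s})$. Hence

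$$2t\sqrt{\bar s}\ge(1-o(1))\varrho_*. \tag{S15}$$

Suppose first that $t^2\le\log\bar p+\sqrt{\log\bar p}$. The first two terms on the right of (S10) sum to at least $\min(2\bar p/t^4,\ \bar st^2)\,(\iota_0+q'/\bar s)$. The arithmetic–geometric mean inequality and (S15) give

$$(1+o(1))\varrho\ge\min\{\sqrt{8\bar p}/t^2,\ 2t\sqrt{\bar s}\}\ge(1-o(1))\varrho_*.$$

Suppose instead that $t^2>\log\bar p+\sqrt{\log\bar p}$. Then $\iota_0\varrho\le\iota_0\sqrt{8\bar p}\to0$, while (S10) gives $\iota_0+q'/\bar s\ge(1-o(1))/\varrho$. Thus $\iota_0=o(q'/\bar s)$, and

$$(1+o(1))\varrho\ge t^2q'+\bar s/q'\ge2t\sqrt{\bar s}.$$

By (S15), this completes the lower bound.

*Upper bound.* Both constructions use the following observation. If $\hat\theta_j$ is the point of $[z_j-t,z_j+t]$ nearest to a number $v_j$, then

$$h_j^2\le(v_j-\theta_j)^2+(|\varepsilon_j|-t)_+^2. \tag{S16}$$

Indeed, $\hat\theta_j$ either lies between $v_j$ and $\theta_j$ or is the point of the interval nearest to $\theta_j$.

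Suppose that the first term of $\varrho_*$ is the smaller one. Then $\bar s\ge\bar p/\log^3\bar p$. Take $t$ from Lemma 6, so that $t^2\sim\log\bar p$, and let

$$J_1(\theta)=\min_{v\in\mathcal V}\|\theta-v\|_{\ell_1},\qquad J_2(\theta)=\|\theta\|^2.$$

Minimizing jointly over $\theta$ and $v$ shows that $\hat\theta$ is obtained by clipping some $v\in\mathcal V$ to the feasible intervals. The value of $v$ on $\mathcal R_l$ minimizes $c\mapsto\sum_{j\in\mathcal R_l}(|z_j-c|-t)_+$. By (S16), Lemma 6 and (S9), the risk is at most

$$k\big(\bar s\,\mathbb EM^2+\bar pr_0\big)\le(1+o(1))\,k\,\frac{2\sqrt{2\bar p}}{t^2}=(1+o(1))k\varrho_*.$$

Suppose that the second term is the smaller one. Take $t^2=2\log(\bar p/\sqrt{\bar s})$, so that $t\to\infty$ and $\sqrt{\bar s}/t\to\infty$. Let $E$ contain $q=\lceil\sqrt{\bar s}/t\rceil$ pixels from each region. Define

$$v_j(\theta)=t+\frac1q\sum_{i\in E\cap\mathcal R_l}\theta_i\quad\text{for }j\in\mathcal R_l,$$

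and $v_j(\theta)=0$ outside the regions. Let

$$J_1(\theta)=\sum_{j\in E}\theta_j+\frac1{2\bar s}\sum_{j\notin E}|\theta_j-v_j(\theta)|,\qquad J_2(\theta)=\|\theta\|^2.$$

For fixed $\theta_E$, the optimal value of each remaining coordinate is $v_j(\theta)$ clipped to its feasible interval. After this partial minimization, the second term of $J_1$ is $\frac12$-Lipschitz in each coordinate of $\theta_E$. Hence $\hat\theta_j=z_j-t$ for $j\in E$, and for $j\in\mathcal R_l$ the number $v_j(\hat\theta)$ is the average of $z$ over $E\cap\mathcal R_l$. By (S16), the risk is at most

$$k\{q(1+t^2)+\bar s/q+\bar pr_0\}=(1+o(1))\,2kt\sqrt{\bar s}=(1+o(1))k\varrho_*,$$

where we used $\bar pr_0=O(\sqrt{\bar s}/t^3)$. In both cases $J_1$ is minimized by a linear program. □
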